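# Fully Polynomial Approximation of Configurable MDPs: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a configurable Markov decision process means choosing the transition function together with the policy. The problem is NP-hard, and the gradient methods used for it carry no global guarantee. This paper determines which interaction structures allow fully polynomial approximation. We associate with each instance a graph, its *layout*, that records how the configurable features and a selected set of states interact. The regions between these states may be arbitrary MDPs. We assume that features are probability vectors with at most $d$ entries, that transition probabilities are polynomials in them with non-negative coefficients, and that costs are separable and easy to minimize over boxes. For input length $N$ and a layout of treewidth $w$, our algorithm runs in time $(N/\varepsilon)^{O(d(w+1))}$. It respects any cost budget exactly, and it loses at most an $\varepsilon$ fraction of the expected discounted absolute reward, plus $2^{-N}$. The discount factor is given in binary, so the horizon may be exponential. Conversely, unless FPT = W[1], no recursively enumerable class of layouts of unbounded treewidth admits a fully polynomial approximation scheme, even with one action, scalar features and no costs. Under the Exponential Time Hypothesis, the linear dependence of the exponent on $w$ is optimal.

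## 1 Introduction

An agent's environment can often be altered before the agent acts: doors can be opened, and a vehicle can be tuned. Configurable Markov decision processes make these alterations part of the planning problem (Metelli, Mutti, and Restelli 2018; Silva, Melo, and Veloso 2018). The planner selects a world, pays for it, and then acts optimally in it.

Silva, Farina, Melo, and Veloso (2019) proved that this problem is NP-hard, even without costs. They showed that its objective has flat regions, where gradients are uninformative. They also compared local parameterizations, which adjust individual transitions, with global ones, which mix complete worlds. Their comparison concerns modeling effort and the price of a gradient. It leaves open which parameterizations allow a near-optimal world to be found at all. Later work on parametric Markov models strengthened the hardness side (Junges et al. 2021). To our knowledge, no structural criterion was known for efficient global approximation with many shared parameters.

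We give such a criterion. The relevant object is the *layout*, a graph on the configurable features and on selected *junction* states. A connected region of the other states contributes only a clique on its boundary, whatever its size and internal structure.

Our main result, Theorem 3, is an approximation scheme that is fully polynomial when the treewidth of the layout and the dimension of each feature are bounded. It allows any number of features, continuous or discrete. It assumes separable costs that can be minimized over boxes, and transition probabilities that are polynomials with non-negative coefficients. It approximates the whole trade-off between reward and cost, and it never rounds the cost.

The main obstacle is the horizon $H=1/(1-\gamma)$. An error of $\delta$ in each Bellman equation can change values by $\delta H$. Placing values on a uniform grid therefore gives a running time exponential in the length of $\gamma$. We store only the *order* of the values at a few junctions and the leading digits of the *gaps* between them. An error in a gap can be reinterpreted as a small relative change of a transition probability, and the effect of such changes does not depend on $H$. We show that these partial descriptions can be glued into one value function.

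We also prove that the criterion is exact. Unless FPT = W[1], a recursively enumerable class of layouts admits a fully polynomial approximation scheme (FPTAS) for the simplest local parameterization if and only if it has bounded treewidth. Under the Exponential Time Hypothesis (ETH), the exponent cannot be sublinear in the treewidth. Finally, at constant treewidth, both exact optimization and approximation of the undiscounted limit are NP-hard.

## 2 Preliminaries

### Markov Decision Processes

We consider finite MDPs $(\mathcal X,\mathcal A,P,r,\gamma,\mu_0)$ with $0<\gamma<1$. Input numbers are rational and written in binary. Let $n=|\mathcal X|$, $H=1/(1-\gamma)$ and $R=\max|r(x,a)|$, and assume $R>0$. For a policy $\pi$, put

$$J^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t r(x_t,a_t),\qquad W^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t|r(x_t,a_t)|,$$

where $x_0\sim\mu_0$. The optimum $J=\max_\pi J^\pi$ over history-dependent policies is attained by a deterministic stationary policy, and linear programming computes it in polynomial time (Puterman 2014).

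We use a classical perturbation bound (see O'Cinneide 1993; Solan and Vieille 2003).

**Lemma 1.** *Let $p$ and $p'$ be Markov chains with the same terminal states and the same $k$ non-terminal states, both absorbed almost surely. Suppose $e^{-\xi}p(y\mid x)\le p'(y\mid x)\le e^{\xi}p(y\mid x)$ for all $y\ne x$. Then corresponding absorption probabilities differ by a factor of at most $e^{2k\xi}$.*

*Proof.* A forest assigns a successor to every non-terminal state without creating a cycle or loop. Its weight is the product of the $k$ corresponding probabilities. The probability of absorption at $z$ from $x$ equals the total weight of the forests that lead from $x$ to $z$, divided by the total weight of all forests (Freidlin and Wentzell 1998, Chapter 6). Both totals change by a factor of at most $e^{k\xi}$. □

### Configurable MDPs

An instance has a finite set $\mathcal F$ of *features*. Feature $i$ takes a *setting* $\theta_i$ in a non-empty set $\Theta_i$ of probability vectors with at most $d$ entries. A *scalar* feature has two entries, which we write as $\theta_i$ and $1-\theta_i$. A *configuration* $\theta$ chooses a setting for each feature.

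Each probability $P_\theta(y\mid x,a)$ is given as a sum of monomials in the entries of the settings. Coefficients are positive and exponents are written in unary. Rows sum to one for every configuration. A feature may occur in any number of rows.

The cost is $C(\theta)=\sum_i c_i(\theta_i)$. We assume a polynomial-time routine that, given $i$ and a closed rational box, returns a rational point of $\Theta_i$ of least cost in the box together with its rational cost, or reports that the box misses $\Theta_i$. Such routines exist for linear, convex quadratic and fixed-charge costs on rational polytopes. They also exist for *menus*, meaning finite sets $\Theta_i$ listed with their costs. We write $N$ for the input length.

**Problem 1.** *Maximize $J(\theta)-C(\theta)$, or maximize $J(\theta)$ subject to a budget on $C(\theta)$.*

We call an instance *basic* if it has one action, rewards in $\{0,1\}$, zero cost, and scalar features ranging over $[0,1]$, and if each row is either constant or *flips* a feature. A row that flips $i$ moves to one state with probability $\theta_i$ (heads) and to another with probability $1-\theta_i$ (tails). This is the simplest local parameterization of Silva et al. (2019). An FPTAS for basic instances finds $\hat\theta$ with $J(\hat\theta)\ge(1-\varepsilon)\max_\theta J(\theta)$ in time polynomial in $N$ and $1/\varepsilon$.

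### Layouts

The *interaction graph* has vertex set $\mathcal X\cup\mathcal F$. For every monomial of every $P_\theta(y\mid x,a)$, including constant monomials, it has a clique on $x$, $y$ and the features of that monomial. The initial distribution contributes no edges.

The input also specifies a set $K\subseteq\mathcal X$ of *junctions*. A *room* is a connected component of the subgraph induced on $\mathcal X\setminus K$. The *layout* is obtained by making the neighborhood of each room a clique and deleting the rooms. Its vertex set is $K\cup\mathcal F$. If $K=\mathcal X$, the layout is the interaction graph.

A tree decomposition of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge lies in a bag, and the bags containing any given vertex form a non-empty subtree. It follows that every clique lies in a bag. The treewidth is the least possible size of the largest bag, minus one. Throughout, $w$ denotes the treewidth of the layout.

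## 3 Hardness

We first establish the limits that any algorithm must respect. All instances in this section are basic.

### Layouts of Large Width

A binary constraint satisfaction problem (CSP) has a variable for each vertex of a graph $G$, a finite domain, and a list of forbidden value pairs for each edge. We use three known results. In the first two, $\mathcal G$ is a recursively enumerable class of graphs of unbounded treewidth.

- Binary CSP on $\mathcal G$ has no polynomial algorithm unless FPT = W[1] (Grohe 2007).
- Under ETH, it has no algorithm with running time $f(G)\,|I|^{o(k/\log k)}$, where $k$ is the treewidth of $G$ and $|I|$ is the instance length (Marx 2010).
- Under ETH, $k$-CLIQUE has no algorithm with running time $f(k)\,|I|^{o(k)}$ (Chen et al. 2006).

**Theorem 1.** *The following hold for basic instances.*

*(a) Let $\mathcal G$ be a recursively enumerable class of unbounded treewidth. Instances with layout in $\mathcal G$ have no FPTAS unless FPT = W[1]. Under ETH, they have no $(1-\varepsilon)$-approximation in time $f(G)(N/\varepsilon)^{o(w/\log w)}$, where $G$ is the layout.*

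*(b) Under ETH, no algorithm distinguishes $\max J\ge 3H/4$ from $\max J\le H/4$ in time $f(w)N^{o(w)}$. This holds even if $K=\mathcal X$ and $H$ is polynomial in $N$.*

*(c) Instances with $K=\mathcal X$, a planar layout and $\gamma=1/2$ have no FPTAS unless P = NP.*

*Proof.* Take a binary CSP on a graph $G$ with at least one edge and domain $\{0,\dots,D-1\}$. By adding a value that is forbidden on every edge, we may assume that $D\ge2$ and that every edge has a forbidden pair. Create a feature for each variable. Value $a$ will correspond to the interval $I_a=[a/D,(a+1)/D]$.

*Comparators.* For $t\in\{1/D,\dots,(D-1)/D\}$, we compare $\theta_i$ with $t$ by a walk on $\{-\ell,\dots,\ell\}$ started at $0$. At each interior position, flip $i$. After heads, move up with probability $1-t$. After tails, move down with probability $t$. Otherwise return to the same position.

An attempt takes two steps and moves with probability at least $1/D$. The odds of moving up rather than down are

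$$\rho=\frac{\theta_i(1-t)}{(1-\theta_i)t}.$$

By the gambler's ruin formulas, the walk ends at $\ell$ with probability $\rho^\ell/(1+\rho^\ell)$. Writing $\rho=e^{2s}$, its expected number of moves is $\ell\tanh(\ell s)/\tanh(s)\le\ell^2$. Boundary cases are read as limits.

Interpret the two endpoints as answers to the claim "$\theta_i\ge t$", or to the claim "$\theta_i\le t$". A true claim is confirmed with probability at least $1/2$. If a claim is false by a margin of at least $1/(2D)$, the odds in its favor are at most $1-1/(2D)$. It is then confirmed with probability at most $\nu=e^{-\ell/(2D)}$.

*Tests.* For each forbidden pair $(a,b)$ on an edge $ij$, build a *test*. It runs in sequence the comparators for the claims $\theta_i\in I_a$ and $\theta_j\in I_b$, omitting the thresholds $0$ and $1$. It rejects if all of these at most four comparators confirm, and accepts otherwise. Its expected duration is at most $\Lambda=8D\ell^2$. Let $M$ be the number of tests.

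(⇒) Given a satisfying assignment, set each feature to the midpoint of its interval. Every test then contains a claim that is false by at least $1/(2D)$, so it rejects with probability at most $\nu$.

(⇐) Suppose the CSP is unsatisfiable. For any $\theta$, assign to each variable a value whose interval contains $\theta_i$. Some forbidden pair occurs, and its test rejects with probability at least $1/16$.

*Part (a).* Start in a uniformly random test. Give each test its own absorbing states, with reward $1$ after acceptance and $0$ after rejection. All other rewards are $0$. With $K=\emptyset$, the tests are the rooms and the layout is exactly $G$.

Choose $\ell=O(D\log(2M))$ so that $\nu\le1/(128M)$, and let $H=128M\Lambda$. If $T$ is the absorption time, then $J/H=\mathbb E[\gamma^T\mathbb 1_{\rm accept}]$, and $\gamma^T\ge1-T/H$. Hence $\max J/H\ge1-1/(64M)$ in the satisfiable case, and $\max J/H\le1-1/(16M)$ otherwise. Accuracy $\varepsilon=1/(32M)$ separates the two cases. The construction is polynomial, so (a) follows from the first two cited results.

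*Part (b).* Start at a *hub* state. With probability $q=1/(128M)$, the hub moves to an absorbing goal, which is the only state with reward $1$. Otherwise it starts a uniformly random test. Acceptance returns to the hub, and rejection is absorbing. Choose $\ell=O(D\log(2M))$ so that $\nu\le q/8$, and let $H=8(\Lambda+1)/q$.

The expected number of hub visits is at most $1/q$. In the satisfiable case, therefore, rejection has probability at most $1/8$ and $\mathbb E\,T\le(\Lambda+1)/q$. This gives $\max J/H\ge3/4$. In the unsatisfiable case, each hub visit leads to rejection with probability at least $1/(32M)$. The goal is then reached with probability at most $32Mq=1/4$.

Without its two features and the hub, each test has treewidth at most $2$. Thus the interaction graph has treewidth $\operatorname{tw}(G)+O(1)$. Now encode $k$-CLIQUE as a CSP on the complete graph with $k$ vertices.

*Part (c).* We reduce from maximum independent set in a planar graph $(V,E)$, which is NP-hard (Garey, Johnson, and Stockmeyer 1976). Start in a uniformly random vertex gadget or edge gadget. The gadget of vertex $i$ flips $i$ and wins on heads. The gadget of edge $ij$ flips $i$, flips $j$ if the result was heads, and wins unless both were heads. Add deterministic steps so that every outcome reaches its own absorbing state at time $2$. Winning absorbing states have reward $1$. Then

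$$J(\theta)=\frac{\gamma^2H}{|V|+|E|}\Big(\sum_{i\in V}\theta_i+\sum_{ij\in E}(1-\theta_i\theta_j)\Big).$$

The expression in parentheses is multilinear, so it is maximized at a Boolean point. Its maximum is $|E|$ plus the independence number, and an FPTAS would determine this integer. Each gadget, with its features, is outerplanar, so the interaction graph is planar. □

### Layouts of Constant Width

Constant width does not make approximation or discounting dispensable.

**Theorem 2.** *There is a constant $w_0$ such that the following problems are NP-hard for basic instances whose interaction graph has treewidth at most $w_0$.*

*(a) Deciding whether $\max J$ reaches a given threshold, with $\gamma=1/2$.*

*(b) Deciding, without discounting, whether the supremum over $\theta$ of the probability of reaching a goal equals $1$ or is at most $1/4$.*

*Proof.* We reduce from PARTITION, with positive integers $a_1,\dots,a_m$ of sum $2A$.

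*Part (a).* Start in one of two branches with equal probability. The first branch twice draws an index $i$ with probability $a_i/(2A)$ and flips it. It wins on heads followed by tails. The second branch draws a uniform index, flips it twice, and wins on equal outcomes. Winning leads to an absorbing goal with reward $1$, and losing leads to a sink. With $S=\sum_i a_i\theta_i/(2A)$,

$$J(\theta)=\frac H2\Big(\gamma^4S(1-S)+\frac{\gamma^3}{m}\sum_i\big(\theta_i^2+(1-\theta_i)^2\big)\Big).$$

This reaches $\frac H2(\gamma^4/4+\gamma^3)$ exactly when $\theta$ is Boolean and $S=1/2$. Deleting the three drawing states, the goal and the sink leaves components of constant size.

*Part (b).* Call $-\ln\theta_i\in[0,\infty]$ the *exponent* of feature $i$. For multisets $U,U'$ of features, a *race* repeatedly picks one of the two uniformly and flips all its members. It accepts when $U$ gives only heads, and rejects when $U'$ does. Its acceptance probability is

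$$\frac{\prod_U\theta_i}{\prod_U\theta_i+\prod_{U'}\theta_i},$$

or $0$ if both products vanish. This exceeds $1/2$ exactly when the exponents in $U$ have a strictly smaller sum than those in $U'$.

We now name features by their exponents, and use one race as a test for each inequality below. Let $u$ be a feature. If $2a_i$ has binary digits $1,b_2,b_3,\dots$, impose

$$x_{i,1}>u,\qquad x_{i,k}>2x_{i,k-1}+b_ku.$$

The last variable $x_i$ of this chain then exceeds $2a_iu$, and $u$ is finite. A chain with reversed inequalities gives a variable $y<(2A+1)u$.

Next introduce $\sigma_i,\sigma_i'$, with $\sigma_0=\sigma'_0=0$, and a selector feature for each $i$. Add two tests for each $i$, both of which first flip the selector:

- The first checks $\sigma_i>\sigma_{i-1}+x_i$ on heads, and $\sigma_i>\sigma_{i-1}$ on tails.
- The second checks $\sigma'_i>\sigma'_{i-1}$ on heads, and $\sigma'_i>\sigma'_{i-1}+x_i$ on tails.

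Finally, test $\sigma_m<y$ and $\sigma'_m<y$. Join all $M$ tests by a hub as in Theorem 1(b), with $q=1/(32M)$.

(⇒) Given a partition, set the selectors to $0$ or $1$ accordingly and take $u=1$. Choosing the other exponents with sufficiently small slack satisfies all the selected inequalities strictly. Multiply these exponents by a factor tending to infinity. Every acceptance probability tends to $1$, and so does the probability of the goal.

(⇐) Suppose every test accepts with probability above $3/4$. Let $I$ contain the indices whose selector shows heads with probability at least $1/2$. All unconditional inequalities hold, as do the heads inequalities for $i\in I$ and the tails inequalities for $i\notin I$. Hence $\sum_{i\in I}2a_iu<(2A+1)u$, and likewise for the complement of $I$. So $u>0$ and $I$ is a partition.

If there is no partition, then for every $\theta$ some test fails to accept with probability at least $1/4$. The goal then has probability at most $8Mq=1/4$.

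For the width, put the hub, $u$ and $y$ in every bag. Use a path of bags containing $\sigma_{i-1},\sigma'_{i-1},\sigma_i,\sigma'_i,x_i$ and selector $i$, and attach the digit chains to it. Each test adds only a constant number of states. □

## 4 Approximation Scheme

**Theorem 3.** *Consider an instance as defined in Section 2, with a layout of treewidth $w$. Given $\varepsilon\in(0,1)$ and an integer $b\ge0$, one can compute a list of configurations in time*

$$\big((N+b)/\varepsilon\big)^{O(d(w+1))}$$

*with the following property. For every configuration $\theta$ and every deterministic stationary policy $\pi$, some listed $\hat\theta$ satisfies*

$$C(\hat\theta)\le C(\theta),\qquad J(\hat\theta)\ge J^\pi(\theta)-\varepsilon W^\pi(\theta)-2^{-b}.\tag{1}$$

*If every $\Theta_i$ is a menu, the term $2^{-b}$ can be omitted and the time is $(N/\varepsilon)^{O(w+1)}$.*

Evaluating the listed configurations approximates both versions of Problem 1. The proof occupies the rest of this section. We treat menus first and continuous settings last. We may assume that $1/\varepsilon$ is an integer.

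### Terminal Form and Pieces

Add three terminal states $\mathcal T=\{\oplus,\ominus,\circ\}$. Action $a$ at $x$ now moves

- to $y\in\mathcal X$ with probability $\gamma P_\theta(y\mid x,a)$;
- to $\oplus$ with probability $(1-\gamma)\max\{r(x,a),0\}/R$;
- to $\ominus$ with probability $(1-\gamma)\max\{-r(x,a),0\}/R$;
- to $\circ$ with the remaining probability.

Also add a start state $s$ whose only action moves according to $\mu_0$. We count $s$ as a junction. Every policy is absorbed almost surely. If $p^+$ and $p^-$ are its probabilities of absorption at $\oplus$ and $\ominus$, then

$$J^\pi=RH(p^+-p^-),\qquad W^\pi=RH(p^++p^-).\tag{2}$$

Compute a tree decomposition of the layout of width $w$, in time $N^{O(w+1)}$ (Arnborg, Corneil, and Proskurowski 1987). Make it rooted and binary, with $h=O(N)$ nodes. Add $s$ and $\mathcal T$ to every bag. Let $Y_t$ be the set of states in the bag of node $t$.

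For each junction $x$ and action $a$, split the row of $(x,a)$ into *pieces*. There is one piece for each terminal, one for each monomial leading directly to a junction, and one for each room that the row can enter. We say that $(x,a)$ *owns* these pieces.

Let $j$ be a piece, and let $\sigma$ be a deterministic stationary policy in its room, if it has one. Let $q_j^\sigma(z)$ be the probability that action $a$ at $x$ takes piece $j$, and that the next state visited in $K\cup\mathcal T$ is $z$. For any choice of the policies $\sigma_j$,

$$\sum_{j\text{ owned by }(x,a)}\ \sum_z q_j^{\sigma_j}(z)=1.$$

Apart from $s$ and $\mathcal T$, the owner $x$, the possible exits $z$ and the features on which $q_j^\sigma$ depends form a clique of the layout. We can therefore assign $j$ to a node $t(j)$ whose bag contains all of them.

### Shapes

Two real vectors $u,u'$ on the same set are *$\lambda$-similar* if, for all $y$ and $z$,

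$$u'(y)-u'(z)=\kappa\,\big(u(y)-u(z)\big)\quad\text{for some }\kappa\in[1/\lambda,\lambda].$$

The factor $\kappa$ may depend on $y$ and $z$. Similarity is symmetric, and similarity factors multiply under composition. The next lemma turns approximately compatible local vectors into a global one.

**Lemma 2.** *Let $u_t\in\mathbb R^{Y_t}$ for each node $t$. Suppose the vectors of each parent and child are $\lambda$-similar on their shared states. Then there is a vector $v$ on all junctions and terminals that equals $u_{\rm root}$ on $Y_{\rm root}$ and is $\lambda^h$-similar to $u_t$ on every $Y_t$.*

*Proof.* We define $v$ from the root downward, keeping it $\lambda^k$-similar to $u_t$ at each node $t$ of depth $k$. Let $c$ be a child of such a node, and let $I=Y_t\cap Y_c$. On $I$, the vectors $v$ and $u_c$ are $\lambda^{k+1}$-similar.

The assignment $u_c(y)\mapsto v(y)$ for $y\in I$ is therefore well defined and increasing. Interpolate it linearly, with slope $1$ outside its range. This gives a map $\psi:\mathbb R\to\mathbb R$ whose slopes all lie in $[\lambda^{-k-1},\lambda^{k+1}]$.

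The states in $Y_c\setminus I$ occur in no bag processed so far. Define $v=\psi\circ u_c$ on them. Then $v=\psi\circ u_c$ on all of $Y_c$, which gives the required similarity. □

Set

$$\delta=\frac{\varepsilon}{40(n+1)(h+1)},\qquad\alpha=1+\delta,\qquad Q=\frac{9h}{\delta}.$$

We use the floating-point numbers

$$\mathbb G=\{k2^e:\ k,e\in\mathbb Z,\ |k|\le Q,\ |e|\le L\}.$$

Here $L$ is polynomial in $N$ and $\log(1/\varepsilon)$, and is fixed in the proof of Lemma 4. Thus $|\mathbb G|=(N/\varepsilon)^{O(1)}$.

A *shape* on $Y_t$ is a vector $u$ with $u(\circ)=0$ whose consecutive gaps, in sorted order, belong to $\mathbb G$. There are at most $(w+5)!\,|\mathbb G|^{w+4}$ shapes. The entries of a shape need not belong to $\mathbb G$. A shape can therefore distinguish two large values that are exponentially close.

### Dynamic Program

Let $\phi(\Delta)=\max\{\alpha^2\Delta,\ \alpha^{-2}\Delta\}$. This function slightly enlarges gains and shrinks losses. For a piece $j$ owned by $(x,a)$ and a shape $u$ on $Y_{t(j)}$, define

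$$g_j(u)=\max_\sigma\sum_z q_j^\sigma(z)\,\phi\big(u(z)-u(x)\big).\tag{3}$$

Given settings for the features in the bag, this is computable in polynomial time. For a room piece, it amounts to solving the room as an ordinary MDP with exit payoffs $\phi(u(z)-u(x))$.

A *label* of node $t$ consists of a setting for each feature in its bag, a shape $u_t$, and, for each junction $x\in Y_t$, an action $a_t(x)$ and a *balance* $\beta_t(x)\in\mathbb G$. A labeling of the tree is *valid* if it satisfies four conditions.

**(L1)** A parent and child agree on shared settings and actions. Their shapes are $\alpha^2$-similar on shared states.

**(L2)** For every node $t$ and junction $x\in Y_t$,

$$\beta_t(x)\le\sum_{\substack{j:\ t(j)=t,\\ j\text{ owned by }(x,a_t(x))}}g_j(u_t)\;+\sum_{\substack{c\text{ child of }t,\\ x\in Y_c}}\beta_c(x).$$

**(L3)** If $t$ is the highest node containing junction $x$, then $\beta_t(x)\ge0$.

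**(L4)** At the root, $0\le u_{\rm root}(\oplus)\le1-\varepsilon/4$ and $u_{\rm root}(\ominus)\le-1-\varepsilon/4$.

A valid labeling defines a configuration. Charge the cost of each feature to the highest node containing it.

Each node has $(N/\varepsilon)^{O(w+1)}$ labels, and each condition involves only a node and its at most two children. Bottom-up dynamic programming therefore finds a cheapest valid labeling for every root label that admits one, in time $(N/\varepsilon)^{O(w+1)}$. The algorithm lists the resulting configurations.

### Correctness

**Lemma 3.** *The configuration $\hat\theta$ of a valid labeling satisfies $J(\hat\theta)\ge RH\,u_{\rm root}(s)$.*

*Proof.* By (L1), the labeling selects one action at each junction. In this proof, sums over $j$ range over the pieces owned by a junction $x$ and its selected action. Add (L2) over the subtree of nodes containing $x$, and apply (L3). This gives

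$$\sum_j g_j(u_{t(j)})\ge0.$$

Let $q_j$ be an exit vector attaining the maximum in (3). Let $v$ be given by Lemma 2 with $\lambda=\alpha^2$, and put $\xi=2(h+1)\delta$. Since $\alpha^{2h+2}\le e^\xi$, there are factors $\kappa_{jz}\in[e^{-\xi},e^\xi]$ such that

$$\phi\big(u_{t(j)}(z)-u_{t(j)}(x)\big)=\kappa_{jz}\big(v(z)-v(x)\big).$$

Define two chains on the junctions and terminals by

$$q(z\mid x)=\sum_jq_j(z),\qquad q'(z\mid x)=\frac1{Z_x}\sum_j\kappa_{jz}q_j(z),$$

where $Z_x\in[e^{-\xi},e^\xi]$ normalizes the row. Their entries differ by a factor of at most $e^{2\xi}$. The first inequality of the proof becomes

$$\sum_zq'(z\mid x)\,v(z)\ge v(x).\tag{4}$$

The chain $q$ is realized by a policy in the world $\hat\theta$. At a junction, this policy takes the selected action. After entering a room through piece $j$, it follows the maximizer of (3) for $j$ until it leaves. The policy remembers the last junction, which is allowed because $J$ is optimal among history-dependent policies. Let $\hat p^\pm$ be its absorption probabilities.

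The chain $q'$ has the same support as $q$, so it is also absorbed almost surely. By Lemma 1, its absorption probabilities $p'^\pm$ are within a factor $e^{4(n+1)\xi}=e^{\varepsilon/5}$ of $\hat p^\pm$. By (4), $v$ is a bounded submartingale under $q'$. Using $v(\circ)=0$ and (L4),

$$\begin{aligned}
v(s)&\le v(\oplus)p'^++v(\ominus)p'^-\\
&\le(1-\varepsilon/4)e^{\varepsilon/5}\hat p^+-(1+\varepsilon/4)e^{-\varepsilon/5}\hat p^-\\
&\le\hat p^+-\hat p^-.
\end{aligned}$$

Since $v(s)=u_{\rm root}(s)$, the claim follows from (2). □

**Lemma 4.** *For every menu configuration $\theta$ and deterministic stationary policy $\pi$, there is a valid labeling with configuration $\theta$ and*

$$RH\,u_{\rm root}(s)\ge J^\pi(\theta)-\varepsilon W^\pi(\theta).$$

*Proof.* Give the terminals the payoffs

$$v(\oplus)=1-\varepsilon/2,\qquad v(\ominus)=-1-\varepsilon/2,\qquad v(\circ)=0.$$

Let $v(x)$ be the expected terminal payoff from $x$ under $\theta$ and $\pi$. Use the settings of $\theta$ and the actions of $\pi$ in all labels. For a junction $x$, let $j$ range over the pieces owned by $(x,\pi(x))$, and let $q_j$ be their exit vectors under $\pi$. Then

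$$\sum_{j,z}q_j(z)\big(v(z)-v(x)\big)=0.\tag{5}$$

Put $m(x)=\sum_{j,z}q_j(z)\,|v(z)-v(x)|$.

The values $v$ and the vectors $q_j$ solve rational linear systems of polynomial bit length. By Cramer's rule, every non-zero difference of values and every non-zero $m(x)$ lies in $[2^{-L_0},2]$. Here $L_0$ is a polynomial in $N$ and $\log(1/\varepsilon)$ that does not depend on $\theta$ or $\pi$. Take $L=L_0+\lceil\log_2(4h/\delta)\rceil$.

*Shapes.* Sort $v$ on $Y_t$. For each positive gap $g$, choose a power of two in $(\delta g/4,\delta g/2]$, and round $g$ up to a multiple of it. The result belongs to $\mathbb G\cap[g,\alpha g]$. These gaps define a shape $u_t$.

Every difference is a sum of consecutive gaps, so $u_t$ is $\alpha$-similar to $v$ on $Y_t$. This proves (L1). It also proves (L4), because $\delta\le\varepsilon/5$.

*Balances.* Fix a junction $x$. For each node $t$ containing it, let

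$$f_t=\sum_{j:\,t(j)=t}\ \sum_zq_j(z)\,\phi\big(u_t(z)-u_t(x)\big).$$

By (3), $f_t$ is at most the first sum in (L2). Writing $\Delta=v(z)-v(x)$, similarity gives

$$\phi\big(u_t(z)-u_t(x)\big)\ge\Delta+\tfrac\delta2|\Delta|,\qquad\big|\phi\big(u_t(z)-u_t(x)\big)\big|\le\alpha^3|\Delta|\le2|\Delta|.$$

Indeed, the left side of the first inequality is at least $\alpha\Delta$ when $\Delta\ge0$, and at least $\Delta/\alpha$ when $\Delta<0$. Together with (5), this yields

$$\sum_tf_t\ge\tfrac\delta2m(x),\qquad\sum_t|f_t|\le2m(x).$$

If $m(x)=0$, set all balances of $x$ to zero. Otherwise choose a power of two $\omega$ with

$$\frac{\delta m(x)}{4h}<\omega\le\frac{\delta m(x)}{2h}.$$

Let $\beta_t(x)$ be the sum of $\omega\lfloor f_{t'}/\omega\rfloor$ over the nodes $t'$ that contain $x$ and lie in the subtree of $t$. Then (L2) holds. Rounding loses at most $h\omega\le\delta m(x)/2$ in total, so (L3) holds. Each balance is an integer multiple of $\omega$, with a multiplier of absolute value at most $2m(x)/\omega+h\le Q$. It therefore belongs to $\mathbb G$.

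*Value.* Let $p^\pm$ be the absorption probabilities under $\theta$ and $\pi$. Then $v(s)=(1-\varepsilon/2)p^+-(1+\varepsilon/2)p^-$, and

$$u_{\rm root}(s)\ge v(s)-\delta|v(s)|\ge(1-\varepsilon)p^+-(1+\varepsilon)p^-.$$

Now apply (2). □

Given $\theta$ and $\pi$, consider the root label supplied by Lemma 4. The algorithm lists a configuration whose labeling has this root label and costs at most $C(\theta)$. Lemma 3 bounds its value. This proves Theorem 3 for menus.

### Continuous Settings

Let $\Gamma$ be the sum of all monomial coefficients in the input. Put

$$\tau=\min\Big\{\frac12,\ \frac{2^{-b}}{7RH^2\Gamma}\Big\},\qquad\eta=\frac{\varepsilon}{12(n+1)N}.$$

Cover $[0,1]$ by $[0,\tau]$ and by intervals of the form $[\tau(1+\eta)^k,\tau(1+\eta)^{k+1}]$. Since $\log(1/\tau)=O(N+b)$, polynomially many intervals in $(N+b)/\varepsilon$ suffice.

For each feature and each box formed from these intervals, put a cheapest setting in that box on the feature's menu, if the box contains a setting. The resulting instance has length $((N+b)/\varepsilon)^{O(d)}$ and the same layout. Run the menu algorithm with accuracy $\varepsilon/2$. This takes the time claimed in Theorem 3.

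Fix $\theta$ and $\pi$. Choose a box containing each $\theta_i$, and let $\theta'$ consist of the corresponding menu settings. Then $C(\theta')\le C(\theta)$.

In the terminal chains of $(\theta,\pi)$ and $(\theta',\pi)$, delete every monomial containing an entry whose chosen interval is $[0,\tau]$. Move the deleted probability to a self-loop. This moves at most $\tau\Gamma$ probability in each row. The expected number of steps in $\mathcal X$ is $H$, so a coupling shows that each absorption probability changes by at most $\tau\Gamma H$.

The remaining monomials have degree at most $N$. The off-diagonal entries of the two modified chains therefore differ by a factor of at most $e^{N\eta}$. By Lemma 1, their absorption probabilities differ by a factor of at most $e^{\varepsilon/6}$. Hence

$$p^+(\theta')\ge e^{-\varepsilon/6}p^+(\theta)-2\tau\Gamma H,\qquad p^-(\theta')\le e^{\varepsilon/6}p^-(\theta)+3\tau\Gamma H.$$

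The menu algorithm lists some $\hat\theta$ with $C(\hat\theta)\le C(\theta')$ and

$$\begin{aligned}
J(\hat\theta)&\ge RH\big[(1-\varepsilon/2)p^+(\theta')-(1+\varepsilon/2)p^-(\theta')\big]\\
&\ge RH\big[(1-\varepsilon)p^+(\theta)-(1+\varepsilon)p^-(\theta)\big]-7RH^2\tau\Gamma.
\end{aligned}$$

By (2) and the choice of $\tau$, this is (1). The proof of Theorem 3 is complete. □

## 5 Analysis on Parameterizations

We now apply the theorem to the parameterizations studied by Silva et al. (2019).

### Relative Guarantees

**Corollary 1.** *For bounded $d$ and $w$, each of the following has an FPTAS.*

*(a) Maximizing $J$, when rewards are non-negative, costs are zero, and each $\Theta_i$ is a full simplex.*

*(b) Minimizing $C-J$, or minimizing $-J$ under a budget, when costs are non-negative, rewards are non-positive, and all rewards at the initial states are at most $-1$.*

*Proof.* In (a), $W^\pi=J^\pi$. The configuration $\bar\theta$ with uniform settings enables every possible transition. If $J(\bar\theta)=0$, then $J$ is identically zero. Otherwise $J(\bar\theta)$ is a positive rational of polynomial length, and we choose $b$ with $2^{-b}\le\varepsilon J(\bar\theta)$.

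In (b), $W^\pi=-J^\pi\ge1$, and we choose $2^{-b}\le\varepsilon$. In both cases, (1) applied to an optimal solution gives relative error at most $2\varepsilon$. □

**Corollary 2 (Dichotomy).** *Let $\mathcal G$ be a recursively enumerable class of graphs, and assume FPT ≠ W[1]. Basic instances with layout in $\mathcal G$ have an FPTAS if and only if $\mathcal G$ has bounded treewidth. If $\mathcal G$ is closed under minors, the equivalence needs only P ≠ NP, and it also holds when $K=\mathcal X$ is required.*

*Proof.* Combine Corollary 1(a) with Theorem 1(a). For the last statement, a minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986), so Theorem 1(c) applies. □

### Local Parameterizations

A door is a scalar feature shared by the transitions between two adjacent cells. A local softmax over $d$ successors is a feature with $d$ entries, once its range is closed and its cost is expressed in terms of probabilities.

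**Corridor.** Consider a $k\times\ell$ grid with $k\ge2$, moves between adjacent cells, and an independent door on any of its edges. With $K=\mathcal X$, the layout has treewidth at most $k$. For fixed $k$, Theorem 3 is therefore fully polynomial in the length of the corridor. Rewards, slipping probabilities, the initial distribution and the discount are arbitrary. The case $k=2$ includes the CORRIDOR scenario. Flat regions of the objective have no effect on the algorithm.

**Wide grids.** General planar worlds have no FPTAS unless P = NP, by Theorem 1(c). For a fixed discount, however, the shifting technique of Baker (1994) gives an additive approximation scheme.

**Corollary 3.** *If the interaction graph is planar, then in time $(N/\varepsilon)^{O(dH/\varepsilon)}$ one can compute a list in which every $\theta$ has some $\hat\theta$ with $C(\hat\theta)\le C(\theta)$ and $J(\hat\theta)\ge J(\theta)-\varepsilon RH$.*

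*Proof.* Divide each component into breadth-first layers, and let $k=\lceil12H/\varepsilon\rceil$. For each residue $j$ modulo $k$, mark the states that lie in or next to a layer with that residue. Make the marked states absorbing with reward $-R$. This never increases the value of a configuration.

Apart from isolated vertices, each component of the new interaction graph lies within $k-1$ consecutive layers. Its treewidth is therefore $O(k)$ (Bodlaender 1998).

Fix $\theta$ and an optimal policy. The loss for residue $j$ is at most

$$2RH\sum_t\gamma^t\Pr[x_t\text{ is marked}].$$

Each state is marked for at most three residues, so some residue loses at most $6RH^2/k\le\varepsilon RH/2$. Apply Theorem 3 to all $k$ instances, with $K=\mathcal X$, accuracy $\varepsilon/4$ and $2^{-b}\le\varepsilon RH/4$. □

### Global Parameterization

A convex combination of $d$ given worlds is a single feature with $d$ entries. With $K=\emptyset$, the layout is a single vertex. Theorem 3 then runs in time $((N+b)/\varepsilon)^{O(d)}$ on *any* transition graph. This covers the RACETRACK scenario of Metelli, Mutti, and Restelli (2018), where $d=4$.

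### Modeling Considerations

The two kinds of parameterization can be combined. Each global feature raises the treewidth by at most one. A building may thus have a few global controls, many local doors, and rooms with arbitrarily complex dynamics. What matters is the treewidth of the pattern in which the rooms meet. The choice of junctions is part of the model, and our algorithm does not optimize it.

## 6 Related Work

Silva et al. (2019) proved NP-hardness by sharing parameters among the clauses of a formula. Theorem 1 builds on this use of sharing, and draws its strength from the constraint satisfaction results of Grohe (2007) and Marx (2010). Junges et al. (2021) proved that exact synthesis in parametric Markov chains, with non-strict thresholds, is complete for the existential theory of the reals. They also placed synthesis for MDPs with a fixed number of parameters in NP. Practical methods include parameter lifting (Quatmann et al. 2016) and convex-concave programming (Cubuktepe et al. 2018). These give no polynomial-time global guarantee.

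Another route to tractability is to make the rows independent, as in bounded-parameter MDPs (Givan, Leach, and Dean 2000). Suilen and Pérez (2026) classify discounted robust MDPs by the degree of this independence. Our criterion instead allows parameters to be shared across states and to carry one-time costs.

Treewidth has been used to speed up the analysis of a *fixed* MDP (Chatterjee and Łącki 2013; Asadi et al. 2020). Rounded dynamic programming gives approximation schemes for stochastic network design on trees (Wu, Sheldon, and Zilberstein 2014), for influence diagrams of bounded treewidth and cardinality (Mauá, de Campos, and Zaffalon 2012), and for effective resistance design on series-parallel graphs (Chan et al. 2019). The closest general result is that of Bienstock and Muñoz (2018). They solve polynomial programs of bounded treewidth up to an additive constraint violation. For Bellman equations, that violation must shrink with $1/H$, which gives a running time polynomial in $H$ rather than in $\log H$.

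Several of our ingredients are established. Summarizing a region by its exits comes from macro-actions (Hauskrecht et al. 1998). Exempting tractable components from a width measure follows Eiben et al. (2021). Frederiksen and Miltersen (2013) combined floating-point numbers with relative perturbation bounds for concurrent games. To our knowledge, the new ingredients are the certificates built from ordered value gaps and their gluing along a tree decomposition.

## 7 Conclusion

Under standard complexity assumptions, bounded treewidth characterizes the recursively enumerable classes of layouts on which basic configurable MDPs have an FPTAS. The algorithm extends to many actions, signed rewards, features of bounded dimension and separable costs, with the guarantee (1). It handles exponentially long horizons, and under ETH its exponent has the optimal linear dependence on the width.

We have not optimized the constant in that exponent, and we make no claim about practical running times. Non-separable costs and the automatic selection of junctions are not covered here.

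## References

Arnborg, S.; Corneil, D. G.; and Proskurowski, A. 1987. Complexity of finding embeddings in a k-tree. *SIAM Journal on Algebraic and Discrete Methods* 8(2).

Asadi, A.; Chatterjee, K.; Goharshady, A. K.; Mohammadi, K.; and Pavlogiannis, A. 2020. Faster algorithms for quantitative analysis of Markov chains and Markov decision processes with small treewidth. arXiv:2004.08828.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41(1).

Bienstock, D., and Muñoz, G. 2018. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization* 28(2).

Bodlaender, H. L. 1998. A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science* 209.

Chan, P. H.; Lau, L. C.; Schild, A.; Wong, S. C.; and Zhou, H. 2019. Network design for s-t effective resistance. arXiv:1904.03219.

Chatterjee, K., and Łącki, J. 2013. Faster algorithms for Markov decision processes with low treewidth. In *CAV*.

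Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8).

Cubuktepe, M.; Jansen, N.; Junges, S.; Katoen, J.-P.; and Topcu, U. 2018. Synthesis in pMDPs: A tale of 1001 parameters. In *ATVA*.

Eiben, E.; Ganian, R.; Hamm, T.; and Kwon, O. 2021. Measuring what matters: A hybrid approach to dynamic programming with treewidth. *Journal of Computer and System Sciences* 121.

Frederiksen, S. K. S., and Miltersen, P. B. 2013. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *ISAAC*.

Freidlin, M. I., and Wentzell, A. D. 1998. *Random Perturbations of Dynamical Systems*, 2nd edition. Springer.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3).

Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122.

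Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54(1).

Hauskrecht, M.; Meuleau, N.; Kaelbling, L. P.; Dean, T.; and Boutilier, C. 1998. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*.

Junges, S.; Katoen, J.-P.; Pérez, G. A.; and Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

Mauá, D. D.; de Campos, C. P.; and Zaffalon, M. 2012. The complexity of approximately solving influence diagrams. In *UAI*.

Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. In *ICML*.

O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Puterman, M. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

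Quatmann, T.; Dehnert, C.; Jansen, N.; Junges, S.; and Katoen, J.-P. 2016. Parameter synthesis for Markov models: Faster than ever. In *ATVA*.

Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41(1).

Silva, R.; Farina, G.; Melo, F. S.; and Veloso, M. 2019. A theoretical and algorithmic analysis of configurable MDPs. In *ICAPS*.

Silva, R.; Melo, F. S.; and Veloso, M. 2018. What if the world were different? Gradient-based exploration for new optimal policies. In *GCAI*.

Solan, E., and Vieille, N. 2003. Perturbed Markov chains. *Journal of Applied Probability* 40(1).

Suilen, M., and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Wu, X.; Sheldon, D.; and Zilberstein, S. 2014. Rounded dynamic programming for tree-structured stochastic network design. In *AAAI*.
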